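# Accountability in Dynamic Networks by Delayed Tit-for-Tat

Claude

*Autonomous unpublished manuscript*

Nodes that trade messages in a changing network are tempted to receive without sending. Vilaça and Rodrigues proved that such behaviour can be deterred whenever the benefit of an exchange exceeds its cost. Their theorem assumes that nodes are sufficiently patient and know the degrees of their neighbours, and that the graph of each round has no isolated node and stays connected when any one node is removed.

We give a simpler proof, with the same assumptions and guarantees. Our protocol is tit-for-tat with a delay counted in the interactions of the offender. The utility of a node is then an affine function of its defections, with no positive coefficient. The proof needs neither agreement on pending punishments nor the one-shot-deviation principle.

Similar bookkeeping verifies the original protocol, and removes the knowledge of degrees if punishments may last for an unbounded time. We also give short proofs of their two results on timely punishments, and of a corrected, graph-by-graph form of their result on eventual distinguishability.

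## 1 Introduction

In gossip and file-sharing systems, neighbours repeatedly send each other data. Sending is costly, and the victim of a free rider may never meet it again. Third parties must therefore punish on the victim's behalf, guided by reports that travel over the same changing network. Vilaça and Rodrigues [10] model this as a repeated game on graphs chosen by an oblivious adversary. A protocol *enforces accountability* if it makes agents cooperate and no agent can gain by deviating, whichever graphs were chosen.

*The Connectivity Theorem.* We take as the main theorem of [10] its final result (Section 6.4 there). Suppose that no agent is ever isolated, that no single agent disconnects the graph of any round, and that agents know the degrees of their neighbours. Then one finite-state protocol enforces accountability for every benefit above the communication cost, provided that agents are sufficiently patient.

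The difficulty is that there is no slack. Each interaction offers one chance to defect and one chance to punish, and a punishment may cost barely more than a defection saves. An agent may also defect while it has many neighbours and have few afterwards. The protocol of [10] therefore keeps counters of pending punishments, on which agents must agree. Its analysis adapts the one-shot-deviation principle to the model and then compares two continuations of the game through six facts about reports, counters and utilities.

*Contributions.* We split the rounds into residue classes modulo the number $n$ of agents, and number the interactions of each agent within each class. The protocol implements one rule:

> A defection in interaction $q$ is answered by one expected punishment in the round of interaction $q+n$.

The time of the answer depends only on the graphs. Each defection thus has its own price, whatever else the agent does, and one formula gives the utility of every strategy after every history. Agents exchange only reports. Any disagreement caused by earlier lies adds a constant to the formula and then disappears.

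*Summary of Results.* Theorem 1 is the connectivity theorem, and Sections 3 and 4.1 contain its whole proof. The rest of the paper is supplementary. Section 4.2 proves the theorem for the protocol of [10] itself. Section 4.3 gives a protocol that does not need the degrees but is not bounded. Section 5 treats timely punishments and eventual distinguishability, the latter with two changes to the statement that are explained there. We do not revisit the impossibility results of [10] for non-safe or non-bounded protocols.

*Related work.* The closest work is [10], and we know of no other proof of the connectivity theorem. From it we keep the model, the flooding of reports around their subject, the residue classes, and the use of degrees to randomise punishments. The new ingredient is the fixed shift from interactions to interactions, and the utility formula that it gives.

Tit-for-tat is Rapoport's strategy [1]. Punishment by third parties on the basis of records is studied by Kandori [5]. Takahashi [9] constructs equilibria in which the treatment of a player depends only on that player's record. Optimality regardless of beliefs is the idea behind belief-free equilibria [4], and Ellison [3] splits a repeated game into interleaved copies. The flooding argument is standard in dynamic networks [7]. For the role of 2-connectivity in Folk Theorems on static networks, see [8, 2].

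## 2 Model

We use the model of [10]. There are $n\ge2$ agents, numbered $1,\dots,n$, and synchronous rounds $1,2,\dots$. Before play starts, an adversary picks an *evolving graph* $G=(G^1,G^2,\dots)$ from a commonly known set $\mathcal G^*$. Each $G^m$ is an undirected graph on the agents, whose edges are private and reliable channels. We write $d_i^m$ for the degree of $i$ in $G^m$.

### 2.1 Pairwise Exchanges

*Actions and histories.* In each round, all agents simultaneously choose an action towards each neighbour: *defect* (send nothing), *cooperate*, or *punish*. The last two actions carry monitoring information from a finite set, which the sender is free to falsify. A round-$m$ *history* consists of $G$ and all actions before round $m$.

*Information and Strategies.* Before acting in round $m$, an agent obtains information about $G^m$ that includes the identities of its neighbours. It remembers this information, its own actions, and the actions taken towards it. This private history determines its *information set*. A strategy maps information sets to distributions over actions, and a *protocol* $\vec\sigma$ assigns a strategy to each agent.

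*Utility.* In an interaction with $j$, agent $i$ pays $1$ unless it defects, receives $\beta-\alpha$ unless $j$ defects, and loses $\pi$ if $j$ punishes. In *general pairwise exchanges*, we assume only
$$\alpha\ge0,\qquad \beta>1+\alpha,\qquad \pi\ge\beta .$$
The utility $u_i$ after a round-$m$ history is the expected sum of these amounts over rounds $t\ge m$, with round $t$ weighted by $\delta^{t-m}$, where $0<\delta<1$.

### 2.2 Enforcing Accountability

*Solution Concept.* A belief system gives, for each $G$ and each information set compatible with $G$, a distribution over the histories in that set. As in [6], it is *consistent* with $\vec\sigma$ if it is the limit of the conditional distributions induced by completely mixed protocols that converge to $\vec\sigma$.

A protocol is a $\mathcal G^*$-*Oblivious Adversary Perfect Equilibrium* ($\mathcal G^*$-OAPE) if, for some consistent belief system, no agent can raise its expected utility by changing its strategy, conditional on any $G\in\mathcal G^*$ and any information set.

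A protocol *enforces accountability* if it is a $\mathcal G^*$-OAPE and all agents cooperate as long as nobody deviates. It does so *in general pairwise exchanges* if this one protocol works for all $\alpha,\beta,\pi$ as above, in each case for all $\delta$ close enough to $1$.

## 3 Key Concepts

*Safe-bounded protocols.* A protocol is *safe* if it never prescribes defection. It is *bounded*, with convergence time $\rho$, if it has finitely many states and agents who follow it from arbitrary states in round $m$ all cooperate from round $m+\rho$ on.

*Connectivity.* The adversary is *restricted by connectivity* if:

1. for all $G\in\mathcal G^*$, $m$ and $i$, the graph $G^m-i$ is connected and $d_i^m\ge1$;
2. agents know the current degrees of their neighbours before acting.

The requirement $d_i^m\ge1$, which the proof in [10] also uses, is automatic for $n\ge3$.

*Continuations.* In each equilibrium proof we choose $G$, an agent $i$, a round $m$, and arbitrary states of the agents at the start of that round. These states may result from any history. From round $m$ on, the other agents follow a safe protocol, while $i$ follows any strategy. We call a quantity *fixed* if it depends neither on the strategy of $i$ nor on random choices from round $m$ on.

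An *$i$-edge* is a pair $e=(l,t)$ such that $l$ is a neighbour of $i$ in round $t=t(e)$. Let $b_e\in\{0,1\}$ indicate that $i$ defects on $e$, and let $p_e\in\{0,1\}$ indicate that $i$ is punished on $e$. Since the others never defect,
$$u_i=K+\mathbb E\sum_{e:\,t(e)\ge m}\delta^{t(e)-m}\,(b_e-\pi p_e),\tag{1}$$
where $K=(\beta-\alpha-1)\sum_{e:\,t(e)\ge m}\delta^{t(e)-m}$ is fixed. Discounting makes these sums absolutely convergent.

*Beliefs.* If no agent gains by deviating after any history, the protocol is a $\mathcal G^*$-OAPE. Indeed, we can average over any belief system, and a consistent one exists. To obtain it, mix every prescribed action with weight $\varepsilon$ of the uniform distribution. Each conditional probability is a bounded rational function of $\varepsilon$, so it converges as $\varepsilon\to0$.

## 4 Enforcing Accountability in General Pairwise Exchanges

### 4.1 A $\mathcal G^*$-OAPE with Connectivity

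In the protocol $\vec\sigma^{\rm tft}$, agent $j$ keeps two kinds of data about each agent $i\ne j$.

- A *report* $R_j(i,l,t)\in\{0,1,\bot\}$, for $l\neq i$, says whether $i$ defected $l$ in round $t$. The value $\bot$ means that $j$ knows of no such interaction.
- A *queue* $Q_j(i,t)$ is a word of $n$ bits.

Initially all reports are $\bot$, and the queues for $t\le0$ consist of zeros. The state of $j$ at the start of round $m$ consists of its reports and queues for rounds $m-n,\dots,m-1$, indexed by age.

> **Algorithm 1.** Agent $j$ in round $m$.
>
> 1. *Shift.* For each $i\ne j$, append to $Q_j(i,m-n)$ the bits $R_j(i,l,m-n)\ne\bot$, in increasing order of $l$. Let $Q_j(i,m)$ be the last $n$ bits of the result.
> 2. *Act.* For each neighbour $i$, draw uniformly one of the first $d_i^m$ bits of $Q_j(i,m)$. Punish $i$ if it is $1$, and cooperate otherwise. In both cases send the reports for rounds $m-n<t<m$.
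> 3. *Record.* For each neighbour $i$, set $R_j(i,j,m)$ to $1$ if $i$ defected $j$, and to $0$ otherwise.
> 4. *Relay.* For $m-n<t<m$, if $R_j(i,l,t)=\bot$ and some neighbour other than $i$ sent a bit for it, adopt the bit of the lowest-numbered such neighbour.

For example, let $n=4$, and let $i$ have degrees $3,2,2$ in three successive rounds of one class. Its interactions in these rounds are numbered $\{1,2,3\}$, $\{4,5\}$ and $\{6,7\}$. A single defection in interaction $1$ is answered in the round of interaction $5$, where each of two neighbours punishes with probability $1/2$.

The lemma says that $i$ can affect the reports about itself only by defecting.

**Lemma 1.** *Assume part 1 of connectivity, and consider a continuation from round $m$. The reports about $i$ and round $t$ that an agent $j\ne i$ holds at the start of round $t+n\ge m$ are fixed if $t<m$. If $t\ge m$, they are $b_{(l,t)}$ for each $i$-edge $(l,t)$, and $\bot$ otherwise.*

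*Proof.* The other agents never defect and ignore what $i$ says about itself. Reports about $i$ therefore spread by a deterministic rule over the graphs with $i$ removed. This proves the first claim.

For $t\ge m$, the only source of a report $(i,l,t)$ is a true record made by a neighbour $l$. In each of the next $n-1$ rounds, connectivity brings it to a new agent, until all agents other than $i$ hold it. ∎

**Theorem 1.** *If the adversary is restricted by connectivity, then $\vec\sigma^{\rm tft}$ enforces accountability in general pairwise exchanges. It suffices that $\pi\delta^{n^2}\ge1$. The protocol is safe and bounded, with convergence time $n^2$ and with states and messages of $O(n^3)$ bits.*

*Proof.* Consider a continuation from round $m$ and one residue class, with rounds $t_s=t_0+sn$, where $m\le t_0<m+n$. List the $i$-edges of these rounds as $e_1,e_2,\dots$, by round and then by neighbour. The indices belonging to round $t_s$ form an interval $J_s$, with $1\le|J_s|<n$. For $j\ne i$, define the infinite word
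$$w_j=Q_j(i,t_0)\;b_{e_1}\,b_{e_2}\,b_{e_3}\cdots .$$

By Lemma 1, the first $n$ bits of $w_j$ are fixed, and the shift in round $t_{s+1}$ appends exactly the bits $b_{e_q}$ with $q\in J_s$. So the queue is a window on $w_j$ that advances by $|J_s|$ places. In round $t_s$ it starts at position $\min J_s$, and a neighbour $j$ draws its bit from the positions in $J_s$.

There are $|J_s|$ neighbours, and each draws each of these positions with probability $1/|J_s|$. A position $q>n$ holds $b_{e_{q-n}}$ in every word $w_j$. Given the earlier play, the expected number of punishments of $i$ in round $t_s$ is therefore
$$c_s+\sum_{q\in J_s,\ q>n}b_{e_{q-n}},\tag{2}$$
where $c_s$, the contribution of positions $q\le n$, is fixed.

Write $e_q^+=e_{q+n}$. No $J_s$ is empty, so $t(e^+)-t(e)\le n^2$. Substituting (2) into (1) for all $n$ classes gives
$$u_i=C+\mathbb E\sum_{e:\,t(e)\ge m} b_e\,\delta^{t(e)-m}\Big(1-\pi\delta^{\,t(e^+)-t(e)}\Big),\tag{3}$$
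with $C$ fixed. If $\pi\delta^{n^2}\ge1$, no coefficient in (3) is positive. Every strategy that never defects is then optimal, including the prescribed one. Hence $\vec\sigma^{\rm tft}$ is a $\mathcal G^*$-OAPE.

If $i$ also follows the protocol, (2) reduces to $c_s$. From the initial states all $c_s$ vanish, so agents always cooperate. From arbitrary states, $c_s=0$ for $s\ge n$, because $\min J_s>s$. Thus nobody is punished from round $m+n^2$ on. Safety and the sizes of states and messages are immediate from Algorithm 1. ∎

Since $\pi\ge\beta$, our condition on $\delta$ follows from the condition $\beta\delta^{n^2}\ge1$ used in [10]. The delay and the message size also match the bounds given there.

### 4.2 The Original Protocol

The theorem is stated in [10] for a particular protocol $\vec\sigma^{\rm gen}$, which can also be verified by charging each defection to later punishments. We follow the description in the text of [10], since its pseudo-code interchanges cooperation and punishment.

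Reports are handled as above. Each queue is replaced by a counter $x_j(i,t)$, initially $0$. In round $m$, let $d$ be the number of reports other than $\bot$ that $j$ holds about $i$ and round $m-n$. Let $f=1$ if one of them is $1$, and $f=0$ otherwise. Agent $j$ sets
$$x_j(i,m)=\max\{x_j(i,m-n)-d,\,0\}+df,$$
and punishes a neighbour $i$ with probability $\min\{1,x_j(i,m)/d_i^m\}$.

Counters for rounds $m-n<t<m$ are sent with the reports. Agent $j$ replaces each by the maximum of its own value and those received from neighbours other than $i$, capped at $n-1$. The update above preserves this cap, because $\max\{x-d,0\}+d=\max\{x,d\}$.

**Theorem 2.** *If the adversary is restricted by connectivity, then $\vec\sigma^{\rm gen}$ enforces accountability in general pairwise exchanges. It suffices that $\pi\delta^{n^2}\ge1$.*

*Proof.* Take a continuation and a class as before. Let $d_s=|J_s|$, and let $f_s$ indicate that $i$ defects someone in round $t_s$. The counters about $i$ used in round $t_0$ are fixed, as in Lemma 1. Their maximum $x_0$ reaches all agents other than $i$ before round $t_1$. From then on these agents share one counter, with
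$$x_{s+1}=x_s-\min\{x_s,d_s\}+d_sf_s\le n-1 .$$
For $s\ge1$, agent $i$ expects $\min\{x_s,d_s\}$ punishments in round $t_s$.

View the counter as a first-in first-out line of tokens, in which each departure after round $t_0$ is one expected punishment. The $x_0$ initial tokens leave at fixed times. A round $t_s$ with a defection saves at most $d_s$ and adds $d_s$ tokens. Each of them leaves within $n^2$ rounds, since the line is shorter than $n$ and advances at least once every $n$ rounds. By (1), for a fixed $C$,
$$u_i\le C+\mathbb E\sum_{\text{classes}}\ \sum_{s\ge0} f_sd_s\,\delta^{t_s-m}\big(1-\pi\delta^{n^2}\big)\le C,$$
with equality if $i$ never defects. If nobody deviates, all counters stay at $0$. ∎

### 4.3 Avoiding Knowledge of Degree

In [10], prior knowledge of degrees is replaced by encryption and three communication phases per round. If boundedness is not required, neither is needed.

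Replace each queue by a number $y_j(i,t)\in[0,1]$, initially $0$. Suppose that $j$ holds $d$ reports other than $\bot$ about $i$ and round $m-n$, of which $k$ are $1$. Then $j$ sets
$$y_j(i,m)=\Big(1-\frac dn\Big)\,y_j(i,m-n)+\frac kn ,$$
and punishes a neighbour $i$ with probability $y_j(i,m)$.

**Theorem 3.** *Under part 1 of connectivity alone, this safe but non-bounded protocol enforces accountability in general pairwise exchanges. It suffices that $\delta^n\ge n/(n-1+\pi)$.*

*Proof.* By Lemma 1 and linearity, the expected number of punishments in round $t_s$ is a fixed term plus
$$\frac{d_s}{n}\prod_{r<v<s}\Big(1-\frac{d_v}{n}\Big)$$
for each defection in a round $t_r$ with $0\le r<s$. This is the probability that the first success after $r$ occurs at $s$, in independent trials with success probabilities $d_v/n\ge1/n$. The waiting time is stochastically at most a geometric variable with parameter $1/n$. So each defection saves $1$ and costs, discounted to its own round, at least
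$$\pi\sum_{a\ge1}\frac{\delta^{na}}n\Big(1-\frac1n\Big)^{a-1}=\frac{\pi\delta^n}{n-(n-1)\delta^n}\ge1 .$$
By (1), never defecting is optimal. If nobody deviates, all $y_j(i,t)$ stay at $0$. ∎

## 5 Enforcing Accountability with Weaker Adversaries

We now drop connectivity and turn to the other conditions of [10].

*Punishment Opportunities.* Given an $i$-edge $(j,m)$, let $S^{m+1}=\{j\}$, and let $S^{t+1}$ consist of $S^t$ and its neighbours in $G^t-i$. A *punishment opportunity* (PO) for $(j,m)$ is an $i$-edge $(l,t)$ with $t>m$ and $l\in S^t$. The adversary is *restricted by timely punishments*, with bound $\rho$, if for all $G\in\mathcal G^*$ and $i$, every $i$-edge $(j,m)$ has a PO before round $m+\rho$.

### 5.1 Need for Timely Punishments

The next proof uses the evasive strategy of [10], analysed by a coupling. It applies also with the extra actions of Section 5.2.

**Theorem 4.** *If the adversary is not restricted by timely punishments, then no protocol enforces accountability.*

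*Proof.* Let $B$ bound the difference between any two one-round utilities. Choose $\rho$ with $B\delta^\rho<1-\delta$, and an $i$-edge $(j,m)$ of some $G\in\mathcal G^*$ with no PO before round $m+\rho$. Take a protocol in which agents cooperate until someone deviates. Let $i$ defect $j$ in round $m$ and otherwise follow the protocol as if it had not done so.

Compare this run with the honest run, using the same random choices. For $m<t<m+\rho$, all agents outside $S^t$, including $i$, act identically in both. This follows by induction, since no agent outside $S^{t+1}$ has a round-$t$ neighbour in $S^t$. Discounted to round $m$, agent $i$ thus gains at least $1-B\delta^\rho/(1-\delta)>0$. So it has a profitable deviation at the start of the game. ∎

### 5.2 A $\mathcal G^*$-OAPE for Valuable Pairwise Exchanges

In *valuable* exchanges, $\beta>1+\alpha+\rho\pi$ and $\pi>n$. A punishment has a level $c\in\{0,\dots,\rho\}$ and costs its target $c\pi$, with level $0$ meaning cooperation. An agent may also *avoid* punishment by giving up the benefit, which yields utility at most $0$ in that interaction.

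In the protocol $\vec\sigma^{\rm val}$ of [10], a victim of $i$ in round $t$ issues the accusation $(i,t)$. It is kept and forwarded only in rounds $t+1,\dots,t+\rho$, and is never accepted from $i$. Agents punish each neighbour at a level equal to the number of accusations they hold against it.

**Theorem 5.** *If the adversary is restricted by timely punishments with bound $\rho$, and $\pi\delta^\rho\ge n$, then $\vec\sigma^{\rm val}$ enforces accountability in valuable exchanges.*

*Proof.* Consider a continuation from round $m$, and let $p_e\le\rho$ be the level applied to $i$ on $e$. Since $\beta-\alpha-1-\pi p_e>0$, the right side of (1) is an upper bound on $u_i$, and it is exact if $i$ never avoids a punishment.

Accusations for rounds before $m$ contribute a fixed amount. A round $t\ge m$ in which $i$ defects saves less than $n$. It also creates the accusation $(i,t)$, which raises the level at some PO by one, at a discounted cost of at least $\pi\delta^\rho\ge n$. So it is optimal never to defect or avoid. If nobody deviates, there are no accusations. ∎

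### 5.3 Need for Eventual Distinguishability

Theorem 1 spends exactly one expected punishment on each defection. We now count interactions in the opposite direction. If uncertainty about the network too often forces more than one, there are not enough interactions to carry the punishments.

Two evolving graphs are *indistinguishable to $l$ at round $t$* if they give $l$ the same information about the round-$t$ graph and, when $t>1$, are indistinguishable at round $t-1$ to $l$ and to all its neighbours in that round. By induction, for the same strategies and random choices, $l$ then has the same round-$t$ private history in both.

Given $i$, $m$ and $\rho$, let $\Phi(G)$ be the set of POs in rounds up to $m+\rho$ for $i$-edges of rounds at least $m$. Let $k$ be the round-$m$ degree of $i$ in $G$. Round $m$ is *$(G,i,\rho)$-indistinguishable* if there are $H_1,H_2\in\mathcal G^*$, in which $i$ also has round-$m$ degree $k$, such that:

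- for $a=1,2$ and all $(l,t)\in\Phi(H_a)$, the graphs $H_a$ and $G$ are indistinguishable to $l$ at round $t$;
- $|\Phi(H_1)\cap\Phi(H_2)|<k$;
- $\Phi(H_1)\cup\Phi(H_2)=\Phi(G)$.

Our statement differs from that of [10] in two ways. First, we require the three degrees to be equal, as the proof there tacitly does. Without this the statement fails. If $\mathcal G^*$ consists of a constant triangle $G=H_2$ and a constant edgeless graph $H_1$, then every round qualifies, yet ordinary tit-for-tat enforces accountability. Second, we show that such rounds eventually stop for each $G$ and $i$. The formal definition in [10] asks for a last round common to all $G$, and we do not prove that version.

**Theorem 6.** *Suppose that a safe-bounded protocol $\vec\sigma$ with convergence time $\rho$ enforces accountability in general pairwise exchanges. Then, for every $G\in\mathcal G^*$ and $i$, at most $\rho(n-1)$ rounds are $(G,i,\rho)$-indistinguishable.*

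*Proof.* Let $D_m$ be the strategy in which $i$ defects all neighbours in rounds $1,\dots,m$ and then follows $\sigma_i$. For $H\in\mathcal G^*$, let $P^H_m(e)$ be the probability that $i$ is punished on $e$ under $(D_m,\vec\sigma_{-i})$. Put $\Delta^H=P_m^H-P_{m-1}^H$.

*Fact 1: $\Delta^H$ vanishes outside $\Phi(H)$.* After round $m+\rho$, both probabilities are $0$. Couple the two runs by using the same random choices. A difference between them can reach $l$ by round $t$ only by leaving $i$ along an $i$-edge of some round at least $m$ and then avoiding $i$. An $i$-edge $(l,t)$ reached in this way is a PO for that edge.

*Fact 2: $\sum_e\Delta^H(e)$ is at least the round-$m$ degree $d$ of $i$ in $H$.* Take a round-$m$ information set of $i$ that has positive probability under $(D_{m-1},\vec\sigma_{-i})$ in $H$. The probabilities of $i$'s own actions cancel in Bayes' rule, so any consistent belief there is the conditional distribution under this profile. Averaging the equilibrium condition over these sets shows that $D_m$ is no better than $D_{m-1}$. By (1),
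$$d\le\pi\sum_e\delta^{t(e)-m}\Delta^H(e).$$
The sum is finite, and $\Delta^H$ does not depend on the utilities. Take $\alpha=0$ and $\pi=\beta$, let $\delta\to1$, and then let $\beta\to1$. This proves Fact 2.

If round $m$ is $(G,i,\rho)$-indistinguishable, then $\Delta^G=\Delta^{H_a}$ on $\Phi(H_a)$. Since $\Delta^G\le1$, the two facts and inclusion–exclusion give
$$\sum_e\Delta^G(e)\ge k+k-(k-1)=k+1 .$$
Let $E(M)$ count the $i$-edges of $G$ up to round $M$, and let $N(M)$ count the indistinguishable rounds up to $M$. Sum over $m\le M$, using Fact 2 for the other rounds. As $P_0^G=0$, the sum telescopes to
$$E(M)+N(M)\le\sum_eP_M^G(e)\le E(M+\rho)\le E(M)+\rho(n-1).$$
Hence $N(M)\le\rho(n-1)$ for all $M$. ∎

## 6 Discussion

The proof of Theorem 1 gives each assumption one task. Connectivity delivers reports without the help of their subject. Knowledge of degrees lets the current neighbours share exactly one expected punishment for each defection. Patience makes that punishment outweigh the saving.

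Theorem 3 shows that knowledge of degrees is not needed for equilibrium itself, and that we use it only to obtain a bounded protocol. We have not closed the gap, noted in [10], between connectivity and the necessary conditions for safe-bounded protocols.
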